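\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Veco}{Vec}

\title{An order-theoretic proof of the existence criterion\\ for M-estimates of scatter on Grassmann manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
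\maketitle

\begin{abstract}
A theorem of Ciobotaru and Mazza decides whether a probability measure on the Grassmann manifold $G(m,r)$ has one, no, or infinitely many M-estimates of scatter. We give a short, self-contained proof which never examines the likelihood at infinity. The M-equation is extended to singular matrices, where it is the fixed point equation of an order-preserving map. An increasing iteration produces nonzero subsolutions, and a subsolution of maximal rank is the required estimate. The generic case and the limit case are settled by the same argument. The dimension of the set of estimates stated in the original theorem is correct for $r=1$ but not in general; we give a counterexample and the exact value. We also derive almost sure convergence and asymptotic normality of the sample estimates, assuming only that the population estimate exists and is unique.
\end{abstract}

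\section{Introduction and summary}

Observations that are $r$-dimensional linear subspaces of $\R^m$, with $0<r<m$, are points of the \textbf{Grassmann manifold} $G(m,r)$. A basic model for such data is the span of $r$ independent centred Gaussian vectors with covariance $\Sigma$, see \cite{Chi90}. The scale of $\Sigma$ is not identifiable, so one takes $\Sigma$ in the manifold $\cM$ of symmetric positive definite matrices of determinant $1$. Let $\cP$ be a Borel probability measure on $G(m,r)$ and let $\E$ denote the expectation over $U$ of law $\cP$. Up to normalisation, the negative log-likelihood is
\[
\ell_\cP(\Sigma)=\E\,\ell_U(\Sigma),\qquad
\ell_U(\Sigma)=\frac12\log\frac{\det(X^T\Sigma^{-1}X)}{\det(X^TX)},
\]
where the columns of $X$ form a basis of $U$. A minimiser of $\ell_\cP$ on $\cM$ is a \textbf{Grassmannian M-estimate of scatter}, or \textbf{GE}. Whether one exists depends on the numbers
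\[
I_\cP(V)=\frac rm\dim V-\E\dim(U\cap V),
\]
where $V$ runs over the subspaces of $\R^m$. We call $V$ \textbf{critical} if $I_\cP(V)=0$, and \textbf{proper} if $0\ne V\ne\R^m$. The subspaces $0$ and $\R^m$ are always critical. By Ciobotaru--Mazza \cite[Theorem 6.1]{CM18}, a GE exists exactly when $I_\cP\ge0$ and every critical subspace has a critical complement. It is then unique exactly when no proper subspace is critical.

For $r=1$ the GE is the estimator of Tyler \cite{Tyl87}, who constructed it by an iteration under a stronger hypothesis. The full criterion for $r=1$ is in \cite{AMR05}. For general $r$, the condition for a unique GE was deduced in \cite{AMR08} from the work of Kapovich--Leeb--Millson \cite{KLM09}. The proof in \cite{CM18} establishes geodesic convexity of $\ell_\cP$ and then computes its slope at infinity, using a basis of $U$ adapted to a flag. Existence in the limit case, where proper critical subspaces occur, is left there to an analogy with \cite{AMR05}. Related convexity methods appear in \cite{BZ16,DT16}. For finitely supported $\cP$, the criterion amounts to the characterisation of extremisable Brascamp--Lieb data by Bennett--Carbery--Christ--Tao \cite{BCCT08}, applied to the maps $\R^m\to\R^m/U$. Their proof uses determinant estimates along flags for data without proper critical subspaces, and a factorisation theory to reduce to such data.

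The existence proof below needs no geodesic convexity, flags or determinant estimates, and no reduction to irreducible summands. We extend Tyler's map $T$ to all positive semidefinite matrices $S$. The number $\frac mr I_\cP(\im S)$ is then the trace of $S-T(S)$ in suitable coordinates. It follows that every nonzero critical subspace supports a nonzero $S$ with $S\le T(S)$. Such matrices can be added, so under the hypotheses of the criterion one of maximal rank is invertible.

The tools are not new. The extension of $T$ uses the shorted operator of Krein and Anderson \cite{Kre47,And71}. On invertible matrices, order properties of $T$ and the inequality $S\le T(S)$ were used for $r=1$ in \cite{PCO08,SW14}. Weber--Sra \cite{WS22} use order preservation to compute Brascamp--Lieb constants, taking the existence of a fixed point from \cite{BCCT08}. Perturbing an order-preserving map and normalising, as in Proposition \ref{prop:sub}, is a classical device of Krein--Rutman theory; see \cite{Thi13,Thi14}, and \cite{CFL12} for maps that need not extend continuously to the boundary of the cone. Lemma \ref{lem:set} collects known facts; compare \cite[Lemma 7.12]{BCCT08} and \cite[Lemma 2.7]{Amm26}. What we have not found elsewhere is the derivation of the criterion from singular subsolutions and maximal rank. No result of the cited papers is used in the proofs.

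Section \ref{sec:set} describes all GEs once one is known, and Section \ref{sec:T} introduces $T$. Section \ref{sec:main} proves the criterion. One clause of \cite[Theorem 6.1]{CM18} has to be corrected: in the limit case, the dimension of the set of GEs can exceed the stated value when $r\ge2$ (Example \ref{ex:dim}). We prove all the other assertions as stated, together with the exact dimension. Sections \ref{sec:lln} and \ref{sec:clt} depend only on Section \ref{sec:set}. They recover the limit theorems \cite[Theorems 7.1 and 8.1]{CM18} by the standard contraction argument for estimating equations, without assuming that $\cP$ is continuous or has full support.

\section{The M-equation and the set of estimates}\label{sec:set}

We write $\Pi_V$ for the Euclidean orthogonal projector onto $V$ and set $\|A\|^2=\tr(A^TA)$. Let $\Sym(m)$ be the space of symmetric $m\times m$ matrices and $\Sym_0(m)$ the subspace of those of trace zero. The exponential is a diffeomorphism from $\Sym_0(m)$ onto $\cM$.

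For $g\in\SL(m,\R)$, let $\cP'$ be the law of $g^{-1}U$. The definitions give
\begin{equation}\label{eq:equiv}
\ell_\cP(g\Sigma g^T)=\ell_{\cP'}(\Sigma)+\ell_\cP(gg^T),\qquad I_\cP(gV)=I_{\cP'}(V).
\end{equation}
Any given GE can therefore be moved to $\Id_m$. Consider the linear space
\[
\cA=\{A\in\Sym(m)\mid AU\subseteq U\text{ almost surely}\}.
\]

\begin{lemma}\label{lem:set}
The matrix $\Id_m$ is a GE of $\cP$ if and only if $\E\,\Pi_U=\frac rm\Id_m$. In that case:
\begin{enumerate}
\item[(i)] The GEs are the matrices $e^A$ with $A\in\cA\cap\Sym_0(m)$.
\item[(ii)] $I_\cP(V)\ge0$ for every $V$, with equality if and only if $\Pi_V\in\cA$.
\item[(iii)] Orthogonal complements of critical subspaces are critical, and so are eigenspaces of elements of $\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A\in\Sym_0(m)$. The derivative of $2\ell_\cP(e^{-tA})$ at $t=0$ is $\tr(A\,\E\,\Pi_U)$. If $\Id_m$ is a GE, this vanishes for all $A$, so $\E\,\Pi_U$ is scalar. Its trace is $r$.

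Conversely, assume $\E\,\Pi_U=\frac rm\Id_m$. Choose an orthonormal basis $x_1,\dots,x_r$ of $U$ that diagonalises the restriction to $U$ of the form $x^Te^Ax$. Jensen's inequality, applied in an eigenbasis of $A$, gives
\[
2\ell_U(e^{-A})=\sum_i\log(x_i^Te^Ax_i)\ge\sum_i x_i^TAx_i=\tr(A\Pi_U).
\]
Equality forces each $x_i$ to be an eigenvector of $A$, so that $AU\subseteq U$. If $AU\subseteq U$, the $x_i$ can be taken to be eigenvectors, and equality holds. After integration, $\ell_\cP(e^{-A})\ge0=\ell_\cP(\Id_m)$, with equality exactly when $A\in\cA$. Thus $\Id_m$ is a GE and (i) holds.

For (ii), complete an orthonormal basis of $U\cap V$ to an orthonormal basis $y_1,\dots,y_r$ of $U$. Then
\[
\tr(\Pi_V\Pi_U)=\sum_i|\Pi_Vy_i|^2\ge\dim(U\cap V).
\]
Equality means that the added vectors lie in $V^\perp$, that is, $\Pi_VU\subseteq U$. The left side has expectation $\frac rm\dim V$, which proves (ii). Finally, $\cA$ contains every polynomial in any one of its elements, so (iii) follows from (ii).
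\end{proof}

By \eqref{eq:equiv}, a positive definite matrix $S$ is a multiple of a GE if and only if it satisfies the \textbf{M-equation}
\begin{equation}\label{eq:M}
\E\,\Pi_{S^{-1/2}U}=\frac rm\Id_m.
\end{equation}

\section{The M-equation for singular matrices}\label{sec:T}

For symmetric matrices, $R\le S$ means that $S-R$ is positive semidefinite. Recall that $0\le R\le S$ implies $\im R\subseteq\im S$, and that bounded monotone sequences converge.

Let $S\ge0$ have rank $k$, and write $S=BB^T$ with $B:\R^k\to\R^m$ injective. The preimage $B^{-1}U\subseteq\R^k$ has dimension $\dim(U\cap\im S)$. The \textbf{shorted matrix} is
\[
S_U=B\,\Pi_{B^{-1}U}B^T,
\]
with $S_U=0$ if $S=0$. It does not depend on the choice of $B$, because
\begin{equation}\label{eq:max}
S_U\text{ is the greatest matrix $R$ such that }0\le R\le S\text{ and }\im R\subseteq U.
\end{equation}
Indeed, these matrices $R$ are exactly the $BCB^T$ with $0\le C\le\Id_k$ and $\im C\subseteq B^{-1}U$. The projector $\Pi=\Pi_{B^{-1}U}$ is one such $C$, and any other satisfies $C=\Pi C\Pi\le\Pi$.

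As $\delta\downarrow0$, the matrices $(S+\delta\Id_m)_U$ decrease and stay above $S_U$, by \eqref{eq:max}. Their limit is at most $S$ and has its image in $U$. Hence
\begin{equation}\label{eq:down}
(S+\delta\Id_m)_U\downarrow S_U.
\end{equation}
For invertible $S$, the matrix $S_U=X(X^TS^{-1}X)^{-1}X^T$ is continuous in $U$. By \eqref{eq:down}, $U\mapsto S_U$ is a Borel map for every $S\ge0$.

\begin{definition}
For $S\ge0$ set $T(S)=\frac mr\,\E\,S_U$. We call $S$ a \textbf{subsolution} if $S\le T(S)$.
\end{definition}

For invertible $S$, the choice $B=S^{1/2}$ shows that $S=T(S)$ is the M-equation \eqref{eq:M}.

\begin{lemma}\label{lem:T}
Let $S,S'\ge0$ and $c>0$.
\begin{enumerate}
\item[(i)] $T(cS)=cT(S)$, $\im T(S)\subseteq\im S$, and $T(S+S')\ge T(S)+T(S')$. In particular, $T$ preserves the order, and sums of subsolutions are subsolutions.
\item[(ii)] $T(S+\delta\Id_m)\to T(S)$ as $\delta\downarrow0$.
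\item[(iii)] If $S\le T(S)$ then $I_\cP(\im S)\le0$. If $S\ge T(S)$ then $I_\cP(\im S)\ge0$. In both cases, $I_\cP(\im S)=0$ implies $S=T(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:max}, and (ii) from \eqref{eq:down} by dominated convergence. For (iii), observe that
\[
S-T(S)=BDB^T,\qquad D=\Id_k-\frac mr\,\E\,\Pi_{B^{-1}U},\qquad \tr D=\frac mr\,I_\cP(\im S).
\]
Since $B^T$ is surjective, $D$ is semidefinite with the same sign as $S-T(S)$. Its trace has that sign too, and vanishes only if $D=0$.
\end{proof}

\section{Existence and uniqueness of the estimates}\label{sec:main}

A decomposition $\R^m=V_1\oplus\dots\oplus V_d$ into nonzero critical subspaces is \textbf{maximal} if no $V_i$ is a direct sum of two nonzero critical subspaces. Given such a decomposition, let $H_{ij}$ be the space of linear maps $f:V_i\to V_j$ such that $f(U\cap V_i)\subseteq U\cap V_j$ almost surely.

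\begin{theorem}\label{thm:main}
For every Borel probability measure $\cP$ on $G(m,r)$, the following hold.
\begin{enumerate}
\item If $I_\cP(V)>0$ for all proper $V$, there is exactly one GE.
\item If $I_\cP(V)<0$ for some $V$, there is no GE.
\item Assume that $I_\cP\ge0$ and that some proper subspace is critical.
\begin{enumerate}
\item If every critical subspace has a critical complement, there are infinitely many GEs. They form a submanifold of $\cM$ whose dimension, for any maximal decomposition $\R^m=V_1\oplus\dots\oplus V_d$, equals
\begin{equation}\label{eq:dim}
d-1+\sum_{i<j}\dim H_{ij}.
\end{equation}
For $r=1$ this number is $d-1$.
\item If some critical subspace has no critical complement, there is no GE.
\end{enumerate}
\end{enumerate}
\end{theorem}

When $V$ is critical and $V\oplus V'=\R^m$, we have
\[
I_\cP(V')=I_\cP(V)+I_\cP(V')=\E\bigl[r-\dim(U\cap V)-\dim(U\cap V')\bigr],
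\]
with a nonnegative integrand. So $V'$ is critical if and only if $U=(U\cap V)\oplus(U\cap V')$ almost surely. This is the equivalent form of the hypothesis of 3(a) given in \cite{CM18}. That paper states the dimension as $d-1$ for all $r$, but the sum in \eqref{eq:dim} cannot be dropped.

\begin{example}\label{ex:dim}
Take $m=4$, $r=2$, $F=\langle e_1,e_2\rangle$ and $\cP=\frac12(\delta_F+\delta_{F^\perp})$. By Lemma \ref{lem:set}, $\Id_4$ is a GE, we are in case 3(a), and the coordinate axes form a maximal decomposition. Thus $d-1=3$. However, every $\Sigma\in\cM$ that is block diagonal for $F\oplus F^\perp$ satisfies $\ell_\cP(\Sigma)=-\frac14\log\det\Sigma=0$, and so is a GE. These matrices form a manifold of dimension $5$. Here $\dim H_{12}=\dim H_{34}=1$.
\end{example}

Existence rests on the following construction.

\begin{proposition}\label{prop:sub}
Every nonzero critical subspace $W$ contains the image of a nonzero subsolution.
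\end{proposition}

\begin{proof}
Define
\[
S_0=0,\qquad S_{n+1}=\Pi_W+T(S_n).
\]
By Lemma \ref{lem:T}(i) and induction, the sequence is increasing and $\im S_n=W$ for $n\ge1$. If it were bounded, it would converge, and $S_{n+1}-S_n\le\frac12\Pi_W$ would hold for some $n\ge1$. This reads $S_n-T(S_n)\ge\frac12\Pi_W$, which contradicts Lemma \ref{lem:T}(iii) because $W$ is critical.

Hence $t_n=\tr S_n\to\infty$. Along a subsequence, $S_n/t_n$ tends to a matrix $S\ge0$ of trace $1$ with $\im S\subseteq W$. Fix $\delta>0$. Far enough along the subsequence we have $S_n/t_n\le S+\delta\Id_m$, and so
\[
\frac{S_n}{t_n}\le\frac{S_{n+1}}{t_n}=\frac{\Pi_W}{t_n}+T\Bigl(\frac{S_n}{t_n}\Bigr)\le\frac{\Pi_W}{t_n}+T(S+\delta\Id_m).
\]
Letting $n\to\infty$ and then $\delta\downarrow0$ gives $S\le T(S)$, by Lemma \ref{lem:T}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Existence in cases 1 and 3(a).} Since $I_\cP\ge0$, Lemma \ref{lem:T}(iii) shows that every subsolution is a fixed point of $T$ with critical image. Choose a subsolution $S$ of maximal rank; there is one, since $0$ is a subsolution. Suppose that $S$ is singular. Then $\im S$ has a critical complement $W\ne0$ (in case 1, necessarily $S=0$ and $W=\R^m$). Proposition \ref{prop:sub} gives a subsolution $S'\ne0$ with image in $W$, and $S+S'$ is a subsolution of larger rank. This contradiction shows that $S$ is invertible, hence a multiple of a GE.

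\smallskip
\emph{Nonexistence, and the number of GEs.} Whenever a GE exists, we may assume by \eqref{eq:equiv} that it is $\Id_m$. By Lemma \ref{lem:set}, $I_\cP\ge0$ and every critical subspace has a critical complement. This proves 2 and 3(b). By the same lemma, the GEs form the submanifold $\exp(\cA\cap\Sym_0(m))$, of dimension $\dim\cA-1$. In case 1, no element of $\cA$ has a proper eigenspace, so $\cA=\R\,\Id_m$ and the GE is unique. In case 3(a), $\cA$ contains the projector onto a proper subspace, so there are infinitely many GEs.

\smallskip
\emph{The dimension formula.} No $V_i$ strictly contains a nonzero critical subspace $V$. Otherwise $\Pi_{V_i}-\Pi_V\in\cA$, and $V_i=V\oplus(V_i\cap V^\perp)$ would contradict maximality. As images of subsolutions are critical, Proposition \ref{prop:sub} yields subsolutions $B_iB_i^T$, with $B_i$ injective and $\im B_i=V_i$. Let $g=(B_1\,|\cdots|\,B_d)$. After rescaling, and changing the sign of a column if needed, $\det g=1$. Then $gg^T=\sum_iB_iB_i^T$ is an invertible subsolution, hence a GE, and the spaces $g^{-1}V_i$ are pairwise orthogonal. By \eqref{eq:equiv}, we may thus assume both that $\Id_m$ is a GE and that the $V_i$ are pairwise orthogonal.

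Now $\Pi_{V_i}\in\cA$, so $U=\bigoplus_i(U\cap V_i)$ almost surely. A matrix therefore preserves $U$ almost surely if and only if each of its blocks $V_i\to V_j$ lies in $H_{ij}$. For any $m\times m$ matrix $A$, Pythagoras' theorem and $\E\,\Pi_U=\frac rm\Id_m$ give
\begin{equation}\label{eq:pyth}
\E\,\|(\Id_m-\Pi_U)A\Pi_U\|^2=\frac rm\|A\|^2-\E\,\|\Pi_UA\Pi_U\|^2.
\end{equation}
The left side vanishes exactly when $AU\subseteq U$ almost surely, and the right side is unchanged when $A$ is transposed. Extending maps on $V_i$ by zero on $V_i^\perp$, we conclude that $H_{ji}=H_{ij}^T$. A symmetric element of $H_{ii}$ is a multiple of $\Pi_{V_i}$, since its eigenspaces for nonzero eigenvalues are critical subspaces of $V_i$. Hence $\dim\cA=d+\sum_{i<j}\dim H_{ij}$, which is \eqref{eq:dim}.

If $r=1$, the line $U$ lies almost surely in a single summand. Any $f\in H_{ij}$ with $i\ne j$ then satisfies $f\Pi_U=0$ almost surely, and taking expectations gives $f=0$.
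\end{proof}

\section{Almost sure convergence of the sample estimates}\label{sec:lln}

Let $U_1,U_2,\dots$ be independent with law $\cP$, and let $\cP_n=\frac1n\sum_{j=1}^n\delta_{U_j}$.

\begin{theorem}\label{thm:lln}
Assume that $\cP$ has a unique GE $\Sigma_\cP$. This holds, in particular, if $\cP$ has a GE and has support $G(m,r)$. Then, almost surely, $\cP_n$ has a unique GE $\Sigma_n$ for all large $n$, and $\Sigma_n\to\Sigma_\cP$.
\end{theorem}

\begin{proof}
By \eqref{eq:equiv} we may assume that $\Id_m$ is a GE. If $\cP$ has full support, any $A\in\cA$ preserves every $U\in G(m,r)$, since this is a closed condition on $U$. Every line is an intersection of such subspaces, so $A$ is scalar. The GE is then unique by Lemma \ref{lem:set}(i).

For $A\in\Sym_0(m)$ with $\|A\|<1$, put
\[
\psi(U,A)=\Pi_{(\Id_m+A)^{-1/2}U}-\frac rm\Id_m\in\Sym_0(m).
\]
The formula $\Pi_{S^{-1/2}U}=S^{-1/2}X(X^TS^{-1}X)^{-1}X^TS^{-1/2}$ shows that $\psi$ is smooth and that
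\[
\psi(U,A)=\psi(U,0)+\Pi_UA\Pi_U-\tfrac12(A\Pi_U+\Pi_UA)+O(\|A\|^2).
\]
Thus $\E\,\psi(U,0)=0$, and the expected derivative at $A=0$ is $-L$, where
\[
L:\Sym_0(m)\to\Sym_0(m),\qquad L(A)=\frac rmA-\E(\Pi_UA\Pi_U).
\]
Since $\E\,\Pi_U=\frac rm\Id_m$, we have $\tr(A\,L(A))=\E\,\|(\Id_m-\Pi_U)A\Pi_U\|^2$. The kernel of $L$ therefore lies in $\cA\cap\Sym_0(m)$, which is zero by uniqueness. We can now define
\[
\Phi_n(A)=A+\frac1n\sum_{j=1}^nL^{-1}\psi(U_j,A).
\]
By \eqref{eq:M}, $A$ is a fixed point of $\Phi_n$ if and only if $\Id_m+A$ is a multiple of a GE of $\cP_n$.

By the strong law of large numbers, $z_n=\Phi_n(0)$ and $\varepsilon_n=\|D\Phi_n(0)\|_{\mathrm{op}}$ tend to $0$ almost surely. As $G(m,r)$ is compact, there is a deterministic $K\ge1$ such that
\[
\|D\Phi_n(A)\|_{\mathrm{op}}\le\varepsilon_n+K\|A\|\qquad\text{for all $n$ and all }\|A\|\le\tfrac12.
\]
Once $\varepsilon_n\le\frac14$ and $\|z_n\|<\frac1{8K}$, the map $\Phi_n$ is a $\frac12$-contraction of the ball $\|A\|\le\frac1{4K}$ into its interior. It has exactly one fixed point $A_n$ in this ball, and the mean value inequality gives
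\begin{equation}\label{eq:lin}
\|A_n\|\le2\|z_n\|,\qquad \|A_n-z_n\|\le2\bigl(\varepsilon_n+2K\|z_n\|\bigr)\|z_n\|.
\end{equation}
The GEs of $\cP_n$, rescaled to have trace $m$, form a connected set by Lemma \ref{lem:set}(i) and \eqref{eq:equiv}. The matrix $\Id_m+A_n$ is an isolated point of this set, hence its only point. So the GE is unique, and $\Sigma_n=\det(\Id_m+A_n)^{-1/m}(\Id_m+A_n)\to\Id_m$.
\end{proof}

\section{Asymptotic normality of the sample estimates}\label{sec:clt}

Keep the hypothesis of Theorem \ref{thm:lln}. Let $g=\Sigma_\cP^{1/2}$ and
\[
C_n=\frac m{\tr(\Sigma_\cP^{-1}\Sigma_n)}\,g^{-1}\Sigma_ng^{-1},\qquad
L_0=\frac rm\Id_{m^2}-\E\bigl(\Pi_{g^{-1}U}\otimes\Pi_{g^{-1}U}\bigr).
\]
When $\cP_n$ has no unique GE, $\Sigma_n\in\cM$ may be chosen in any measurable way. Let $\Veco$ stack the columns of a matrix, let $\sigma^2$ be the covariance matrix of $\Veco(\Pi_{g^{-1}U})$, and let $Q$ be the orthogonal projector of $\R^{m^2}$ onto $\Veco(\Sym_0(m))$. A superscript $+$ denotes the Moore--Penrose inverse.

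\begin{theorem}\label{thm:clt}
If $\cP$ has a unique GE, then $\sqrt n\,\Veco(C_n-\Id_m)$ converges in distribution to the centred normal law with covariance
\[
\sigma_\infty^2=[QL_0Q]^+\,\sigma^2\,\bigl([QL_0Q]^+\bigr)^T.
\]
If moreover $\cP$ has support $G(m,r)$, then $Q$ is the orthogonal projector onto $\im\sigma^2$.
\end{theorem}

\begin{proof}
Replacing $U$ and the $U_j$ by their images under $g^{-1}$, we may assume $g=\Id_m$. Then $C_n=\Id_m+A_n$ for all large $n$, almost surely. The vector
\[
\sqrt n\,z_n=L^{-1}\Bigl(\frac1{\sqrt n}\sum_{j=1}^n\bigl(\Pi_{U_j}-\tfrac rm\Id_m\bigr)\Bigr)
\]
is asymptotically normal by the central limit theorem. By \eqref{eq:lin}, $\sqrt n\,(A_n-z_n)\to0$ in probability. Since $\Veco(L(A))=L_0\Veco(A)$, the matrix $[QL_0Q]^+$ represents $L^{-1}$ on $\Veco(\Sym_0(m))$. This gives the stated covariance.

The inclusion $\im\sigma^2\subseteq\Veco(\Sym_0(m))$ always holds. Assume full support, and let $A\in\Sym_0(m)$ satisfy $\sigma^2\Veco(A)=0$. Then $\tr(A\Pi_U)$ has mean and variance zero, so by continuity it vanishes for every $U$. Any $r$ of the $m$ eigenvalues of $A$ therefore have sum zero. As $0<r<m$, this forces $A=0$, and the inclusion is an equality.
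\end{proof}

\end{document}
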